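# Confidence Sets for the Most Affected: Sharp Size Bounds in the Normal Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sorted effects method reports a confidence set for the fraction $u$ of a population that has the largest partial effects. We determine how small such a set can be when the effect is linear in $p$ coefficients, their estimator is normal with known covariance, and the population is known. For fixed $p$ and a regular cutoff, we find the best constant in the $n^{-1/2}$ excess mass. We also find the exact worst-case inefficiency of the usual studentized set, which is of order $\sqrt p$. For unrestricted $p$, under pointwise consistency and a margin condition, the smallest mass is the value of an optimal transport problem, up to a vanishing error and an arbitrarily small rescaling of the noise. One procedure with finite-sample coverage comes arbitrarily close to both bounds.

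With i.i.d. bounded standardized covariates, an orthogonal design and a regular limiting distribution of effects, the group can be estimated consistently whenever $p=o(n)$. Nevertheless, if $p\gg n^{1/2}$, a set that covers the group must contain almost everyone at typical nearby parameter values. If $p\gg n^{2/3}$, every valid set contains almost everyone, with limiting probability at least its confidence level, even at a parameter value chosen in advance. Both thresholds are sharp.

*Keywords:* Sorted Effect, Most Affected Subpopulation, Set Inference, Lower Bound, Optimal Transport, Many Regressors.

## 1. Introduction

In a linear model with interactions, the effect of a treatment on a person with characteristics $x$ takes the form
$$\Delta_\beta(x)=a(x)^\top\beta,\qquad \beta\in\mathbb R^p .$$
Let $\mu$ be the distribution of $x$, and let $t(\beta)$ be the $(1-u)$-quantile of the effect. The $u$-most affected group is
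$$M(\beta)=\{x:\Delta_\beta(x)\ge t(\beta)\}.$$
Chernozhukov, Fernández-Val and Luo (2018, Section 2.6), henceforth CFL, construct a set that contains this group with asymptotic probability $1-\alpha$. They add to each estimated effect a common multiple of a standard error. In their study of the gender wage gap, the sets for the two 10% groups contain 23% and 19% of the women, after two-way interactions have been dropped to gain precision. It is natural to ask how much of such an excess is due to the construction and how much is unavoidable.

We answer this question when $\hat\beta\sim N(\beta,V)$, with $V$ and $\mu$ known. Under the fixed-dimensional regularity conditions of CFL, the best achievable mass is $u+W_\alpha/\sqrt n$ for a constant $W_\alpha$ that we characterize. Over designs with $p$ coefficients, the supremum of the ratio of their excess mass to the optimal one is
$$\big(\chi^2_{p-1}\text{ critical value}\,\big/\,\chi^2_1\text{ critical value}\big)^{1/2}.$$

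Our main result allows any dimension and any covariate distribution. It requires only that the standard errors of the effects vanish uniformly and that a margin condition hold at the cutoff. Up to the errors stated in Theorem 4.2, the smallest mass is
$$\max\ \mathrm P\{\Delta_\beta(X)+\Delta_Z(X)_+\ge t(\beta)\},$$
where the maximum is over all *couplings* of a person $X\sim\mu$ and an estimation error $Z\sim N(0,V)$. Estimation of the group is governed by the independent coupling, and coverage of the group by the least favorable one.

The two can be far apart. Suppose that the covariates are i.i.d., bounded and standardized, that $V=I/n$, and that the effects are asymptotically standard normal across people. The plug-in group is consistent if $p=o(n)$. The smallest mass of a confidence set, however, tends to
$$\Phi\big(\Phi^{-1}(u)+\rho\,\lim p/\sqrt n\big),$$
where $\rho\in(0,1)$ is the largest correlation that one covariate can have with a normal variable. For continuous covariates the studentized set does no better than this formula with $\rho=1$, whereas $\rho$ can be arbitrarily small. When $n^{1/2}\ll p\ll n^{2/3}$, a valid set can still be informative at exceptional parameter values, such as sufficiently sparse ones. When $p\gg n^{2/3}$, even this is impossible.

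**Related technical literature:** The construction in CFL follows Chernozhukov, Hong and Tamer (2007) and Chernozhukov, Kocatulum and Menzel (2015). Related confidence regions for level sets appear in Sommerfeld, Sain and Schwartzman (2018) and Qiao and Polonik (2019). Bolin and Lindgren (2015) optimize the size of Bayesian excursion sets. Reeve, Cannings and Samworth (2023) obtain minimax rates, up to logarithms, for selecting a subset of a superlevel set of a Hölder regression function. We are not aware of earlier bounds on the mass with exact constants that apply to all procedures, or that allow arbitrary dimension and design.

The problem that defines $W_\alpha$ is a relative of the minimum-average-width problem for confidence bands (Naiman, 1984; Freyberger and Rai, 2018). The ratio of a simultaneous to a pointwise critical value appears in the regret analysis of two-sided equivariant bands by Montiel Olea and Plagborg-Møller (2019). Here the problem is one-sided and equivariance is not imposed.

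We borrow several ideas. Coupling a Gaussian process with a random index of given law goes back to Fernique (1976), and the duality we use is that of Strassen (1965). We split a normal observation by adding noise, as in Rasines and Young (2023). The $n^{2/3}$ threshold combines the $p^{1/4}$ phenomenon for confidence balls (Li, 1989; Baraud, 2004; Robins and van der Vaart, 2006) with a blowing-up argument (Marton, 1986). The second ingredient is needed because a large diameter in $\beta$ does not by itself imply a large mass of people.

**Organization of the paper:** Section 2 introduces the problem and the procedures. Section 3 evaluates the bounds in four designs. Section 4 states the general theorems. Appendix A collects the mathematical tools, and Appendix B gives the proofs.

## 2. Most Affected Groups and Their Confidence Sets

### 2.1. Sets of Interest

Let $\mu$ be a probability measure on a Borel subset $\mathcal X$ of a Euclidean space, and let $a:\mathcal X\to\mathbb R^p$ be bounded, Borel and not identically zero. Fix $u\in(0,1)$ and $\alpha\in(0,1/2)$, and put
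$$t(\beta)=\inf\{r:\mu(\Delta_\beta\le r)\ge1-u\}.$$
We observe $\hat\beta\sim N(\beta,V)$, where $V$ is known and positive definite. This is the sufficient statistic in the interactive linear model of CFL (their Example 2) with fixed regressors and normal errors of known variance. Our lower bounds therefore apply to every larger model that contains this one.

**Definition 2.1 (Valid set).** A *set estimator* is a jointly measurable random subset $C$ of $\mathcal X$ that depends on $\hat\beta$ and on independent auxiliary randomness. It is *valid* if $\mathrm P_\beta\{M(\beta)\subseteq C\}\ge1-\alpha$ for every $\beta\in\mathbb R^p$. Its *mass* is $\mu(C)$.

Probability spaces are taken to be complete. We write
$$\gamma=N(0,V),\qquad \mathbb B=\{z:z^\top V^{-1}z\le1\},\qquad \sigma=\sup_x\{a(x)^\top Va(x)\}^{1/2}.$$
The upper $\alpha$-quantile of $N(0,1)$ is $z_\alpha$. That of the norm of a standard normal $k$-vector is $\chi_{k,\alpha}$, so $\chi_{1,\alpha}=z_{\alpha/2}$.

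### 2.2. The Studentized Set

Suppose that $V=\Omega/n$, that $\mu$ has a density $\mu'$, and that the cutoff at the true value $\beta_0$ is regular, as in Assumption C.1 below. On the boundary $\partial=\{x\in\mathcal X:\Delta_{\beta_0}(x)=t(\beta_0)\}$, define
$$d\nu=\frac{\mu'\,d\mathrm{Vol}}{\|\nabla\Delta_{\beta_0}\|},\qquad \bar a=\frac{\int a\,d\nu}{\nu(\partial)}.$$
Put $g=a-\bar a$ and $v=(g^\top\Omega g)^{1/2}$. Let $c$ be the $(1-\alpha)$-quantile of $\sup_{x\in\partial}g(x)^\top\theta/v(x)$, where $\theta\sim N(0,\Omega)$ and $0/0=0$. The set of CFL is
$$C^{\rm st}=\{x:\Delta_{\hat\beta}(x)+c\,v(x)/\sqrt n\ge t(\hat\beta)\}.$$
We use the population values of $c$ and $v$ throughout. For fixed $p$, uniformly consistent estimates give the same limiting excess mass.

### 2.3. The Smallest-Union Set

For $b\in\mathbb R^p$ and $K\subset\mathbb R^p$, let
$$U(b,K)=\bigcup_{z\in K}M(b+z).$$
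Every fixed compact $K$ with $\gamma(K)\ge1-\alpha$ gives a valid set $U(\hat\beta,K)$. We spend a small part of the information on choosing $K$.

**Algorithm 2.1.** Fix $\eta\in(0,\alpha)$ and put $\lambda_0=(1+\eta^2)^{1/2}$. If $\sigma\ge1/3$, report $\mathcal X$. Otherwise put $s_0=\sigma\sqrt{\log(1/\sigma)}$ and proceed as follows.

1. Draw $Z_0\sim\gamma$ independently of the data. Set $\check\beta=\hat\beta-\eta Z_0$. Obtain $\tilde\beta$ by rounding $\hat\beta+Z_0/\eta$ to a fixed countable grid, with rounding error in $\mathbb B$.
2. Call $K$ *admissible* if it is compact, $\gamma(K)\ge1-\alpha$, and
$$K\subseteq K_0:=\{z\in\chi_{p,\eta}\mathbb B:\ \mu(|\Delta_z|>2s_0)\le\sigma\}.$$
If there is no admissible set, report $\mathcal X$.
3. Choose an admissible $K$ that minimizes $\mu\{U(\tilde\beta,(1+\eta)K)\}$ to within $\sigma^2$.
4. Report $C^*_\eta=U(\check\beta,\lambda_0K)$.

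**Remark 2.1 (Finite-sample validity).** The vectors $\check\beta$ and $\hat\beta+Z_0/\eta$ are jointly normal and uncorrelated. Hence $(\beta-\check\beta)/\lambda_0\sim\gamma$ is independent of $K$, and $C^*_\eta$ is valid with no regularity conditions. Measurability follows from the rounding and the continuity of $t(\cdot)$. The algorithm serves to show that our bounds are sharp, and we make no claim about the cost of computing it.

## 3. Analysis of Designs with Many Regressors

Now let $p$, $\mathcal X$, $\mu$, $a$, $V$ and a reference value $\beta_n$ depend on $n$. For $J\ge0$, let $\mathrm P^J$ be the joint law of the parameter and the data when $\beta\sim N(\beta_n,J^2V)$. Thus $\mathrm P^0=\mathrm P_{\beta_n}$, and $\mathrm P^J$ averages over effects that lie within about $J$ standard errors of $\Delta_{\beta_n}$.

**Definition 3.1 (Smallest attainable mass).** The smallest attainable mass is $m$ if, for every $\varepsilon>0$, the following two statements hold.

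(i) For some $J$, all sequences of set estimators satisfy $\mathrm P^J\{M(\beta)\subseteq C_n,\ \mu(C_n)\le m-\varepsilon\}\to0$.

(ii) For some $\eta$ and every $J\ge0$, $\mathrm P^J\{\mu(C^*_\eta)\le m+\varepsilon\}\to1$.

By (i), every valid set has mass above $m-\varepsilon$ with $\mathrm P^J$-probability at least $1-\alpha-o(1)$.

In this section $V=I/n$, $p\to\infty$ and $p=o(n)$. We assume that, for $X\sim\mu$,
$$\Delta_{\beta_n}(X)\rightsquigarrow S,\tag{3.1}$$
where $S$ has a bounded density that is continuous and positive at its $(1-u)$-quantile $t$. Put $H(r)=\mathrm P(S\ge t-r)$, so that $H(0)=u$ and $H(\infty)=1$. The limits defining $\kappa$ below are assumed to exist in $[0,\infty]$.

**Example 1 (Independent covariates).** Let $a(x)=x$ and $\mu=F^{\otimes p}$ on $\mathcal X=(\operatorname{supp}F)^p$. The law $F$ is fixed and has bounded support, mean zero and variance one. Put
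$$\rho=\int_0^1F^{-1}(y)\Phi^{-1}(y)\,dy\in(0,1),\qquad \kappa=\rho\lim p/\sqrt n .$$

**Example 2 (All two-way interactions).** Let $X$ be uniform on $\{-1,1\}^d$, and let $a(x)$ list $1$, the $x_i$, and the $x_ix_j$ with $i<j$. Put $\kappa=P_*\lim d^{3/2}/\sqrt n$, where
$$P_*=\lim_{d\to\infty} d^{-3/2}\,\mathrm E\max_x\sum_{i<j}\zeta_{ij}x_ix_j$$
for independent standard normal $\zeta_{ij}$. This is the ground-state constant of the Sherrington–Kirkpatrick model. The limit exists (Guerra and Toninelli, 2002) and is numerically about $0.763$.

**Example 3 (Finite population).** Let $\mu$ be uniform on $N\to\infty$ people whose vectors $a_i$ satisfy $\max_{i,j}|a_i^\top a_j/p-1\{i=j\}|\to0$. Put $\kappa=\lim(2p\log N/n)^{1/2}$.

**Example 4 (Dependent continuous covariates).** Let $a(x)=x$, and let $\mu$ have a density on $[-B,B]^p$ bounded by $B^p$, with $B$ fixed. Suppose that $p/\sqrt n\to\infty$, and put $\kappa=\infty$.

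The following results are consequences of Theorem 4.2.

**Corollary 3.1 (Smallest mass).** *In Examples 1–4, under (3.1), the smallest attainable mass is $H(\kappa)$. In all four, $\mu\{M(\hat\beta)\triangle M(\beta_n)\}\to0$ in $\mathrm P_{\beta_n}$-probability.*

**Corollary 3.2 (Loss from studentization).** *In Example 1, under (3.1), suppose that $F$ has a continuous density on $\mathbb R$ that is positive exactly on an open interval. Then $\mu(C^{\rm st})\ge H(\kappa/\rho)-o_{\mathrm P}(1)$ under $\mathrm P_{\beta_n}$. For every $\varepsilon>0$ there are such a design and an $\eta$ for which, with probability tending to one,*
$$\mu(C^{\rm st})\ge1-\varepsilon\qquad\text{and}\qquad\mu(C^*_\eta)\le u+\varepsilon .$$

Table 1 evaluates Corollary 3.1 in Example 1.

**Table 1.** Smallest attainable mass for the 10% most affected, when $S\sim N(0,1)$.

| Covariates (standardized) | $\rho$ | $p=\sqrt n$ | $p=2\sqrt n$ | $p=3\sqrt n$ |
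|---|---|---|---|---|
| Uniform | 0.977 | 0.38 | 0.75 | 0.95 |
| Indicators with frequency 50% | 0.798 | 0.31 | 0.62 | 0.87 |
| Indicators with frequency 5% | 0.473 | 0.21 | 0.37 | 0.55 |

The threshold depends on whom the set must cover. It is $p^2\asymp n$ for the full support in Example 1, and $p\log N\asymp n$ for the finite population in Example 3.

## 4. Detailed Large Sample Theory

### 4.1. Theory for a Fixed Number of Coefficients

**C.1.** The objects $p,\mu,a,\beta_0,\Omega$ are fixed, and $V=\Omega/n$. The set $\mathcal X$ is the closure of a bounded open set. On a neighborhood of $\mathcal X$, the map $a$ is $C^1$, and $\mu$ has a continuous density that vanishes outside that open set. The gradient of $\Delta_{\beta_0}$ does not vanish on $\partial$, which has finitely many connected components. Finally, $\nu(\partial)>0$ and $\bar v:=\int v\,d\nu>0$.

These are conditions S.1–S.2 of CFL at a regular cutoff, together with smoothness of $a$ and nondegeneracy. Write $\gamma_\Omega=N(0,\Omega)$ and define
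$$w(K)=\int\sup_{\theta\in K}g(x)^\top\theta\;d\nu(x),\qquad W_\alpha=\inf\{w(K):K\text{ compact},\ \gamma_\Omega(K)\ge1-\alpha\}.$$

**Theorem 4.1 (Efficiency bound).** *Suppose that C.1 holds. All $o_{\mathrm P}$ terms refer to $\mathrm P_{\beta_0}$.*

*(a) Suppose that, for each $\theta\in\mathbb R^p$, the coverage of $C_n$ along $\beta_0+\theta/\sqrt n$ has lower limit at least $1-\alpha$. If $\sqrt n\{\mu(C_n)-u\}\le w_0+o_{\mathrm P}(1)$ for a constant $w_0$, then $w_0\ge W_\alpha$.*

*(b) For every $\varepsilon>0$ and all sufficiently small $\eta$, $\sqrt n\{\mu(C^*_\eta)-u\}\le W_\alpha+\varepsilon+o_{\mathrm P}(1)$.*

*(c) The studentized set satisfies $\sqrt n\{\mu(C^{\rm st})-u\}=c\bar v+o_{\mathrm P}(1)$, and*
$$\chi_{1,\alpha}\bar v\le W_\alpha\le c\bar v\le\chi_{p-1,\alpha}\bar v .$$
*For each $p\ge2$, the supremum of $c\bar v/W_\alpha$ over designs satisfying C.1 equals $\chi_{p-1,\alpha}/\chi_{1,\alpha}$.*

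**Remark 4.1 (A two-sided price).** Containment is a one-sided requirement, yet the lower bound in (c) involves the two-sided critical value. The reason is that the group has known mass. A change in $\beta$ that moves some people out of it moves others in.

### 4.2. Theory for Any Number of Coefficients

All objects may now depend on $n$, and $V$ is arbitrary. Write $t_n=t(\beta_n)$, and let $D=t_n-\Delta_{\beta_n}$ be a person's distance below the cutoff.

**C.2.** We have $\sigma\to0$. There are a constant $A$ and a sequence $s\to0$, with $s\ge\sigma\sqrt{\log(1/\sigma)}$, such that for large $n$
$$\mu(|D|\le r)\le Ar\ \ \text{for all }r\ge s,\qquad \mu(D\le s)\ge u+s/A,\qquad \mu(D\le-s)\le u-s/A .$$

The margin condition concerns only the distribution of the scalar effect at resolution $s$. It requires no smoothness and allows discrete covariates. Define the *transport mass*
$$\tau_n(\lambda)=\max\ \mathrm P\{\lambda\,\Delta_Z(X)_+\ge D(X)\},\qquad\lambda>0,$$
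where the maximum is over all joint laws with $X\sim\mu$ and $Z\sim\gamma$.

**Theorem 4.2 (Transport formula).** *Suppose that C.2 holds, and fix $\eta\in(0,\alpha)$.*

*(a) There are $J$ and $L_0$, depending only on $\eta$ and $A$, such that for all large $n$ every set estimator satisfies*
$$\mathrm P^J\{M(\beta)\subseteq C,\ \ \mu(C)<\tau_n(1-\eta)-L_0s\}\le5\sigma .$$

*(b) For every $J\ge0$ there is $L_1$, depending only on $\eta$, $A$ and $J$, such that*
$$\mathrm P^J\{\mu(C^*_\eta)\le\tau_n(1+2\eta)+L_1s\}\to1 .$$

*In particular, if $\tau_n$ converges pointwise to a function $\tau$ that is continuous at $1$, then the smallest attainable mass is $\tau(1)$.*

The constants do not depend on the dimension. Unlike $W_\alpha$, the limit $\tau(1)$ does not depend on the confidence level.

### 4.3. Theory at a Single Parameter Value

Theorem 4.2 averages over nearby parameters, so a valid set might do better at a favored value. For independent covariates we can determine exactly how much better.

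**Theorem 4.3 (The $n^{2/3}$ threshold).** *Consider Example 1 under the assumptions of Section 3, and let $p^{3/4}/\sqrt n\to\omega\in[0,\infty]$. Put*
$$R=\omega\{\sqrt2\,(\zeta+z_\alpha)_+\}^{1/2},\qquad\zeta\sim N(0,1),$$
*with the convention $\infty\cdot0=0$.*

*(a) For any valid sets $C_n$, which may depend on $\beta_n$, and any $m\in[u,1)$,*
$$\limsup_n\mathrm P_{\beta_n}\{\mu(C_n)\le m\}\le\mathrm P\{H(R)\le m\}.$$
*If $\omega=\infty$, the right side equals $\alpha$.*

*(b) Let $\omega<\infty$. Given vectors $b_n$ and integers $k_n$ with $k_n\log p=o(\sqrt p)$, there are valid sets such that $\mu(C_n)\rightsquigarrow H(R)$ along every sequence $\beta_n$ that satisfies (3.1) and differs from $b_n$ in at most $k_n$ coordinates.*

## Appendix A. Key Mathematical Results: Unions of Most Affected Groups

### A.1. Results Used from the Literature

**(F1) Gaussian inequalities** (Ledoux and Talagrand, 1991; Boucheron, Lugosi and Massart, 2013). For closed $K$ and $r\ge0$,
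$$\gamma(K+r\mathbb B)\ge\Phi(\Phi^{-1}(\gamma(K))+r).$$
The variance of the supremum of a bounded centered Gaussian process is at most its largest pointwise variance. By the Sudakov–Fernique inequality, its expected supremum is monotone in the variances of its increments.

**(F2) Duality** (Strassen, 1965; Kellerer, 1984). Let $\mu_1,\mu_2$ be laws on Euclidean spaces, and let $\mathcal R$ be a closed subset of the product. The largest probability of $\mathcal R$ under a coupling equals $\inf\{\mu_1(\mathcal A)+\mu_2(\mathcal B)\}$, taken over Borel sets with $\mathcal R\cap(\mathcal A^c\times\mathcal B^c)=\emptyset$. We apply this to the laws of $a(X)$ and $Z$.

**(F3) Differentiability of sorting** (CFL, Lemma A.2). Under C.1, as $\epsilon\downarrow0$,
$$\mu\{\Delta_{\beta_0}+\epsilon b\ge t(\beta_0)\}=u+\epsilon\int b\,d\nu+o(\epsilon),\qquad t(\beta_0+\epsilon\theta)=t(\beta_0)+\epsilon\,\bar a^\top\theta+o(\epsilon).$$
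Because these are Hadamard derivatives, the expansions are uniform over $b$ in compact subsets of $C(\mathcal X)$ and over bounded $\theta$.

### A.2. The Mass of a Union

**Lemma A.1.** *Under C.1, uniformly over nonempty subsets $K$ of a fixed bounded set,*
$$\mu\{U(\beta_0,\epsilon K)\}=u+\epsilon\,w(K)+o(\epsilon).$$
*The functional $w$ is monotone, positively homogeneous, and invariant under translation and closure. Moreover, $w(K+r\mathbb B_\Omega)=w(K)+r\bar v$, where $\mathbb B_\Omega=\{\theta:\theta^\top\Omega^{-1}\theta\le1\}$.*

*Proof.* Put $b_K(x)=\sup_{\theta\in K}g(x)^\top\theta$. By the second expansion in (F3), the union lies between the two sets $\{\Delta_{\beta_0}+\epsilon(b_K\pm r_\epsilon)\ge t(\beta_0)\}$, where $r_\epsilon\to0$ does not depend on $K$. The functions $b_K$ are uniformly bounded and equicontinuous, so the first expansion applies uniformly. Translation invariance follows from $\int g\,d\nu=0$. The remaining properties hold pointwise for $b_K$. ∎

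**Lemma A.2.** *Under C.1, if $K$ is compact and $\gamma_\Omega(K)\ge1-\alpha$, then $w(K)\ge z_{\alpha/2}\bar v$.*

*Proof.* After a linear change of coordinates, $\Omega=I$. The smooth function $\theta\mapsto\gamma_I(K+\theta)$ vanishes at infinity. Since $w$ is translation invariant, we may assume that this function is maximized at zero. Its gradient then vanishes, which gives $\int_Kz\,d\gamma_I=0$.

Fix a unit vector $e$ and put $h=\max_Ke^\top z$, which is positive. Considering separately the regions $e^\top z<-h$, $|e^\top z|\le h$ and $e^\top z>h$, we find that
$$\big(1_K(z)-1\{|e^\top z|\le h\}\big)(e^\top z+h)\le0 .$$
Integration gives $\gamma_I(K)\le2\Phi(h)-1$, so $h\ge z_{\alpha/2}$. Hence $b_K\ge z_{\alpha/2}v$ everywhere. ∎

### A.3. Dimension-Free Stability

Call $z\in\mathbb R^p$ *$L$-small* if $\mu(|\Delta_z|>Ls)\le L\sigma$. The sum of an $L$-small and an $L'$-small vector is $(L+L')$-small.

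**Lemma A.3.** *Under C.2, for fixed $L$ and all large $n$, the following statements hold.*

*(a) $\gamma\{z:\mu(|\Delta_z|>2s_0)\le\sigma\}\ge1-2\sigma$. A centered normal vector with covariance at most $J^2V$, where $J\ge1$, is $2J$-small with probability at least $1-2\sigma$.*

*(b) If $z$ is $L$-small, then $|t(\beta_n+z)-t_n|\le(L+1)s$.*

*(c) Let $E\subseteq\mathcal X$ and $b:E\to\mathbb R$. If $\gamma\{z:\Delta_z\le b\text{ on }E\}\ge\sigma$, then $\gamma\{z:\Delta_z\le b+3s\text{ on }E\}\ge1-\sigma$, and $b\ge-3s$ on $E$.*

*Proof.* (a) By Fubini's theorem, $\mathrm E\,\mu(|\Delta_Z|>2s_0)\le2e^{-2s_0^2/\sigma^2}=2\sigma^2$. Apply Markov's inequality. The second claim follows in the same way, since $s\ge s_0$.

(b) As $s/\sigma\to\infty$, eventually $L\sigma<s/A$. Then
$$\mu\{\Delta_{\beta_n+z}>t_n+(L+1)s\}\le\mu(D\le-s)+L\sigma<u,$$
$$\mu\{\Delta_{\beta_n+z}\ge t_n-(L+1)s\}\ge\mu(D\le s)-L\sigma>u .$$

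(c) Apply (F1) with $r=3\sqrt{\log(1/\sigma)}\ge-2\Phi^{-1}(\sigma)$. On $r\mathbb B$ we have $|\Delta_z|\le3s$, which gives the first claim. The second holds because $\Delta_Z(x)$ is symmetric and $1-\sigma>1/2$. ∎

## Appendix B. Proofs of Sections 3 and 4

### Proof of Theorem 4.1

(a) Fix $J,\varepsilon,T>0$. Draw $\theta\sim N(0,J^2\Omega)$ and set $\beta=\beta_0+\theta/\sqrt n$. Given the data, $\theta$ is normal with covariance $\lambda^2\Omega$, where $\lambda=J/\sqrt{1+J^2}$.

By Fatou's lemma, the average coverage has lower limit at least $1-\alpha$. By contiguity and dominated convergence, the event
$$\mu(C_n)\le u+(w_0+\varepsilon)/\sqrt n\tag{B.1}$$
has probability tending to one under the mixture.

Let $K_n$ be the closure of $\{\theta:\|\theta\|\le T,\ M(\beta_0+\theta/\sqrt n)\subseteq C_n\}$. On (B.1), for large $n$, Lemma A.1 shows that either $K_n$ is empty or $w(K_n)\le w_0+2\varepsilon$. By translation invariance and homogeneity, its posterior probability is therefore at most
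$$q=\sup\{\gamma_\Omega(K):K\text{ compact},\ w(K)\le(w_0+2\varepsilon)/\lambda\},$$
where $\sup\emptyset=0$. Thus $1-\alpha\le q+\mathrm P(\|\theta\|>T)$. Letting $T\to\infty$ gives $q\ge1-\alpha$.

By (F1), adding $\varepsilon\mathbb B_\Omega$ to a set that nearly attains $q$ produces a set of probability at least $1-\alpha$. Hence $W_\alpha\le(w_0+2\varepsilon)/\lambda+\varepsilon\bar v$. Let $\varepsilon\to0$ and $J\to\infty$.

(b) For large $n$ we have $\chi_{p,\eta}\sigma\le2s_0$, so $\sqrt nK_0=\chi_{p,\eta}\mathbb B_\Omega$. Both $\tilde\beta$ and $\check\beta$ equal $\beta_0+O_{\mathrm P}(n^{-1/2})$. By Lemma A.1, uniformly over admissible $K$,
$$\sqrt n\,[\mu\{U(\tilde\beta,(1+\eta)K)\}-u]=(1+\eta)\,w(\sqrt nK)+o_{\mathrm P}(1),$$
$$\sqrt n\,[\mu\{U(\check\beta,\lambda_0K)\}-u]=\lambda_0\,w(\sqrt nK)+o_{\mathrm P}(1).$$
The selected set therefore minimizes $w(\sqrt nK)$ up to $o_{\mathrm P}(1)$.

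Let $K'$ be any compact set with $\gamma_\Omega(K')\ge1-\alpha$, and put $r=z_{\alpha-\eta}-z_\alpha$. By (F1), the set $(K'+r\mathbb B_\Omega)\cap\chi_{p,\eta}\mathbb B_\Omega$ has probability at least $1-\alpha$. It is thus admissible after division by $\sqrt n$. It follows that
$$\sqrt n\{\mu(C^*_\eta)-u\}\le\lambda_0(W_\alpha+r\bar v)+o_{\mathrm P}(1).$$
As $\eta\to0$, we have $\lambda_0\to1$ and $r\to0$.

(c) The limit follows from (F3) and $\int g\,d\nu=0$. The first inequality is Lemma A.2. For the second, (F1) shows that $\{\theta:g^\top\theta\le(c+\varepsilon)v\text{ on }\partial\}$ has probability greater than $1-\alpha$. Intersect this set with a large ball and let $\varepsilon\to0$. For the third, note that $g^\top\beta_0=0$ on $\partial$ and $\beta_0\ne0$. The vectors $g(x)$, $x\in\partial$, thus span at most $p-1$ dimensions, and the Cauchy–Schwarz inequality gives $c\le\chi_{p-1,\alpha}$.

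For sharpness, take $a(x)=x$, $\Omega=I$ and $\beta_0=e_1$. Let the coordinates of $X$ be independent and standardized, with continuous densities that are positive exactly on bounded open intervals. On $\partial$, the vector $g(x)=(0,x_2,\dots,x_p)$ ranges over a neighborhood of zero in $e_1^\perp$. Therefore $c=\chi_{p-1,\alpha}$ and $\bar v\ge\nu(\partial)\,\mathrm E|X_2|$.

Let $K$ be the centered box with half-side $z_{\alpha/2}+\varepsilon$ in coordinate 2 and half-side $T$ in the others. Choose $T$ so large that $\gamma_I(K)\ge1-\alpha$. Then
$$W_\alpha\le\nu(\partial)\Big\{(z_{\alpha/2}+\varepsilon)\,\mathrm E|X_2|+T\sum_{j\ge3}\mathrm E|X_j|\Big\}.$$
A standardized variable of the stated kind can have an arbitrarily small first absolute moment. Let these moments tend to zero for $j\ge3$, and then let $\varepsilon\to0$. ∎

### Proof of Theorem 4.2

(a) Choose $J\ge1$ such that $\lambda=J/\sqrt{1+J^2}>1-\eta$. Then choose $L>4J+4$ such that
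$$(1-\eta)\{1+(4J+4)/L\}<\lambda.\tag{B.2}$$
Under $\mathrm P^J$ we can write $\beta=\beta_n+\bar b+\lambda Z$. Here $\bar b=\lambda^2(\hat\beta-\beta_n)$, and $Z\sim\gamma$ is independent of the data and the auxiliary randomness. Both $\beta-\beta_n$ and $\bar b$ have covariance at most $J^2V$. By Lemma A.3(a), both are $2J$-small outside an event of probability $4\sigma$.

Define the data-dependent sets
$$E=\{x\notin C:\ |\Delta_{\bar b}(x)|\le2Js,\ |D(x)|>Ls\},$$
$$K_E=\{z:\lambda\Delta_z\le D+(4J+1)s\ \text{ on }E\}.$$
Suppose that $M(\beta)\subseteq C$ and that $\beta-\beta_n$ is $2J$-small. By Lemma A.3(b), on $E$ we have $\Delta_\beta<t(\beta)\le t_n+(2J+1)s$. Hence $Z\in K_E$. By independence, the event $\{Z\in K_E,\ \gamma(K_E)<\sigma\}$ has probability at most $\sigma$.

It remains to bound $\mu(C)$ from below when $\bar b$ is $2J$-small and $\gamma(K_E)\ge\sigma$. In that case, Lemma A.3(c) gives a set of $z$ of $\gamma$-measure at least $1-\sigma$ for which
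$$\lambda\Delta_z\le D+(4J+4)s\quad\text{on }E .$$
It also gives $D\ge-(4J+4)s$ on $E$, and hence $D>Ls$ on $E$. By (B.2), each such $z$ satisfies $(1-\eta)\Delta_z(x)_+<D(x)$ for all $x\in E$. A union bound, which is valid under every coupling, now yields
$$\tau_n(1-\eta)\le\mu(E^c)+\sigma\le\mu(C)+2J\sigma+ALs+\sigma .$$
Since $\sigma\le s$ eventually, we may take $L_0=AL+2J+1$.

(b) The set $K_0$ is compact, because $z\mapsto\mu(|\Delta_z|>2s_0)$ is lower semicontinuous. By Lemma A.3(a), $\gamma(K_0)\ge1-\eta-2\sigma$, so admissible sets exist for large $n$.

*Step 1: reduction to ordinary people.* With probability tending to one, $\tilde\beta-\beta_n$ and $\check\beta-\beta_n$ are $L'$-small for a constant $L'=L'(\eta,J)$. We work on this event. Call $x$ *ordinary* if
$$|\Delta_{\tilde\beta-\beta_n}(x)|\le L's,\qquad|\Delta_{\check\beta-\beta_n}(x)|\le L's,\qquad|D(x)|>Ls,$$
where $L$ is a large constant. The remaining people have mass $O(s)$.

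If $z\in K_0$ and $0\le\lambda\le2$, then $\lambda z$ is $4$-small. For ordinary $x$ and $b\in\{\tilde\beta,\check\beta\}$, Lemma A.3(b) therefore gives
$$\big|\Delta_{b+\lambda z}(x)-t(b+\lambda z)-\{\lambda\Delta_z(x)-D(x)\}\big|\le L''s,\qquad L''=2L'+5.\tag{B.3}$$
The constant $L''$ does not depend on $L$.

*Step 2: comparison with the pilot union.* Let $K$ be the selected set, and put $\tilde U=U(\tilde\beta,(1+\eta)K)$. We show that every ordinary $x\in C^*_\eta$ lies in $\tilde U$.

Suppose first that $D(x)<-Ls$. Since $\gamma(K)>1/2$, some $z\in K$ has $\Delta_z(x)\ge0$. Then (B.3) gives $x\in\tilde U$, provided $L>L''$.

Suppose next that $D(x)>Ls$. Since $x\in C^*_\eta$, some $z\in K$ satisfies $\lambda_0\Delta_z(x)\ge D(x)-L''s$. As $1+\eta>\lambda_0$,
$$(1+\eta)\Delta_z(x)-D(x)-L''s\ \ge\ \Big(\frac{1+\eta}{\lambda_0}-1\Big)Ls-3L''s\ >\ 0$$
for large $L$, and again $x\in\tilde U$. Thus $\mu(C^*_\eta)\le\mu(\tilde U)+O(s)$.

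*Step 3: a competitor from duality.* By (F2), there are Borel sets $\mathcal A\subseteq\mathcal X$ and $\mathcal B\subseteq\mathbb R^p$ such that $\mu(\mathcal A)+\gamma(\mathcal B)\le\tau_n(1+2\eta)+\sigma$ and
$$(1+2\eta)\Delta_z(x)_+<D(x)\qquad\text{for all }x\notin\mathcal A,\ z\notin\mathcal B .$$
If $\gamma(\mathcal B)>1-\sigma$, then $\tau_n(1+2\eta)\ge1-2\sigma$ and there is nothing to prove. Otherwise $D>0$ outside $\mathcal A$. By Lemma A.3(c), the compact set
$$K'=\{z\in K_0:\ \Delta_z\le D/(1+2\eta)+3s\ \text{ outside }\mathcal A\}$$
has $\gamma(K')\ge1-\eta-3\sigma$. It is therefore admissible for large $n$.

For ordinary $x\notin\mathcal A$ and $z\in K'$,
$$(1+\eta)\Delta_z(x)-D(x)+L''s\le-\eta Ls/2+(6+L'')s<0$$
when $L$ is large. By (B.3), such an $x$ is not in $U(\tilde\beta,(1+\eta)K')$. The choice of $K$ now implies
$$\mu(\tilde U)\le\mu(\mathcal A)+O(s)\le\tau_n(1+2\eta)+O(s).$$
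Together with Step 2, this proves (b). The last assertion of the theorem follows by taking $\eta$ small. ∎

### Proof of Corollary 3.1

In all four examples $\sigma=O(\sqrt{p/n})\to0$. Let $\delta_n\to0$ be the Kolmogorov distance in (3.1). Then $t_n-t=O(\delta_n)$, and C.2 holds with $s=\max\{s_0,\sqrt{\delta_n}\}$.

By Lemma A.3, with probability tending to one, $M(\hat\beta)$ and $M(\beta_n)$ differ only where $|D|\le5s$ or on a set of mass at most $2\sigma$. This proves consistency. By Theorem 4.2, it remains to show that $\tau_n(\lambda)\to H(\lambda\kappa)$ for every $\lambda>0$.

*Example 1.* Write $Z=(\zeta_1,\dots,\zeta_p)/\sqrt n$. Under any coupling, the rearrangement inequality bounds $\sum_jX_j\zeta_j$ by the sum of products of the order statistics. Both empirical quantile functions converge in $L^2(0,1)$, in probability. Hence that sum equals $p\{\rho+o_{\mathrm P}(1)\}$. The coupling $X_j=F^{-1}(\Phi(\zeta_j))$ attains this value, by the law of large numbers. The claim follows from (3.1).

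*Example 2.* The intercept and the main effects change $\mathrm E\max_x\Delta_Z(x)$ by $O(d/\sqrt n)=o(1)$. By (F1), $\max_x\Delta_Z(x)\to\kappa$ in probability. This gives the upper bound. The law of the process $\Delta_Z$ is invariant under sign changes of the coordinates of $x$. A uniformly chosen maximizer is therefore distributed as $\mu$, and this coupling gives the lower bound.

*Examples 3 and 4.* We first check that, for each $\varepsilon>0$ and all Borel sets with $\mu(E_n)\ge\varepsilon$,
$$\sup_{x\in E_n}\Delta_Z(x)\to\kappa\quad\text{in probability.}\tag{B.4}$$
By (F1), it suffices to consider expectations.

In Example 3, all increments have variance $(2+o(1))p/n$. Comparison with independent normal variables gives
$$\mathrm E\sup_{E_n}\Delta_Z=(1+o(1))(2p\log|E_n|/n)^{1/2}\to\kappa .$$
In Example 4, $\operatorname{vol}(E_n)\ge\varepsilon B^{-p}$. Urysohn's inequality states that a ball minimizes mean width among convex bodies of given volume (Schneider, 2014). Applied to the closed convex hull of $E_n$, it gives $\mathrm E\sup_{E_n}\Delta_Z\ge c_0\,\varepsilon^{1/p}p/(B\sqrt n)\to\infty$, with an absolute constant $c_0>0$.

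Taking $E_n=\mathcal X$ in (B.4) gives $\limsup\tau_n(\lambda)\le H(\lambda\kappa)$. For the lower bound, fix a real $r<\lambda\kappa$. Take sets $\mathcal A,\mathcal B$ from (F2) with $\mu(\mathcal A)+\gamma(\mathcal B)=\tau_n(\lambda)+o(1)$, and put $E_n=\{D\le r\}\setminus\mathcal A$. For $z\notin\mathcal B$ we have $\lambda\Delta_z\le r$ on $E_n$.

Along a subsequence on which $\mu(E_n)$ stays away from zero, (B.4) forces $\gamma(\mathcal B)\to1$. Along a subsequence on which $\mu(E_n)\to0$, we have $\mu(\mathcal A)\ge H(r)-o(1)$. Thus $\liminf\tau_n(\lambda)\ge H(r)$. Let $r\uparrow\lambda\kappa$. ∎

### Proof of Corollary 3.2

The boundary $\partial$ is a hyperplane section through the interior of a cube. The measure $\nu$ has positive density on its relative interior, so $\bar a$ lies in that relative interior. Hence $c=\chi_{p-1,\alpha}\sim\sqrt p$.

The variable $v(X)^2/p=\|X-\bar a\|^2/p$ has mean at least one and variance $O(1/p)$. By Lemma A.3, $t(\hat\beta)-t_n$ and $\Delta_{\hat\beta-\beta_n}(X)$ tend to zero in probability. Consequently $\mu(C^{\rm st})\ge H(\lim p/\sqrt n)-o_{\mathrm P}(1)$.

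For the last claim, take $\beta_n=p^{-1/2}(1,\dots,1)^\top$. Then $H(r)=\Phi(\Phi^{-1}(u)+r)$ for every $F$. Choose a finite $\kappa_0=\lim p/\sqrt n$ with $H(\kappa_0)>1-\varepsilon$. For every $T>0$,
$$\rho\le T\,\mathrm E|X_1|+\big(\mathrm E\,\zeta^21\{|\zeta|>T\}\big)^{1/2}.$$
We can therefore choose $F$ with $H(\rho\kappa_0)<u+\varepsilon$. Apply Corollary 3.1. ∎

### Proof of Theorem 4.3

In this design $\|\Delta_z\|_{L^2(\mu)}=\|z\|$. By (3.1), $t(\beta_n+z_n)\to t$ whenever $\|z_n\|\to0$.

(a) The claim is trivial if $\omega=0$, so let $\omega>0$. Fix $0<r'<r$ with $H(r')>m$. Draw $X^\circ\sim\mu$ and set
$$\beta=\beta_n+(r/p)X^\circ .$$
Denote the resulting joint law by $\mathrm Q$. The observation $y=\sqrt n(\hat\beta-\beta_n)$ equals $\delta X^\circ$ plus standard normal noise, where $\delta=r\sqrt n/p\to0$. The mutual information between $X^\circ$ and the data is thus at most $p\delta^2/2=o(p)$.

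*Step 1: a small set fails under $\mathrm Q$.* Put $E=\{x\notin C_n:D(x)\le r'\}$. If $\mu(C_n)\le m$ and $n$ is large, then $\mu(E)\ge\varepsilon:=\{H(r')-m\}/2$. Let $d_H$ be Hamming distance, fix $\iota>0$, and consider the event
$$\mathcal F=\{\mu(C_n)\le m,\ d_H(X^\circ,E)>\iota p\}.$$
For a fixed set with $\mu(E)\ge\varepsilon$, the bounded differences inequality gives $\mathrm E\,d_H(X,E)\le\{p\log(1/\varepsilon)/2\}^{1/2}$. A second application gives $\mu\{d_H(\cdot,E)>\iota p\}\le e^{-\iota^2p}$ for large $p$. So $\mathcal F$ has probability at most $e^{-\iota^2p}$ when $X^\circ$ is independent of the data. The data-processing inequality for relative entropy then yields
$$\mathrm Q(\mathcal F)\le\frac{p\delta^2/2+\log2}{\iota^2p}\to0 .$$

Let $B$ bound the support of $F$ in absolute value. On $\{\mu(C_n)\le m\}\setminus\mathcal F$, some $x\in E$ differs from $X^\circ$ in at most $\iota p$ coordinates. For this $x$,
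$$\Delta_\beta(x)-t(\beta)\ge-r'+r\{\|X^\circ\|^2/p-2B^2\iota\}-o(1).$$
For small $\iota$, the right side is positive with probability tending to one, and then $x\in M(\beta)\setminus C_n$. Validity now implies
$$\mathrm Q\{\mu(C_n)\le m\}\le\alpha+o(1).\tag{B.5}$$

*Step 2: transfer to $\beta_n$.* The likelihood ratio of the data under $\mathrm Q$ against $\mathrm P_{\beta_n}$ is $\prod_j\ell(y_j)$. By the Hermite expansion,
$$\ell(y)=\int e^{\delta xy-\delta^2x^2/2}\,dF(x)=1+\delta^2(y^2-1)/2+O(\delta^3)\quad\text{in }L^2(N(0,1)).$$
Hence $\sqrt p\,(\ell-1)\to\vartheta(y^2-1)/\sqrt2$ in $L^2$, where $\vartheta=r^2/(\sqrt2\omega^2)$. This implies differentiability in quadratic mean. The log likelihood ratio therefore converges to $N(-\vartheta^2/2,\vartheta^2)$ under $\mathrm P_{\beta_n}$ (van der Vaart and Wellner, 1996, Lemma 3.10.11). By (B.5) and the Neyman–Pearson lemma,
$$\limsup_n\mathrm P_{\beta_n}\{\mu(C_n)\le m\}\le\Phi(\vartheta-z_\alpha)=\mathrm P(R\le r).$$
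Let $r$ decrease to $\max\{r\ge0:H(r)\le m\}$.

(b) Split the observation as in Step 1 of Algorithm 2.1, without rounding. Let $\eta=\eta_n\to0$ so slowly that $k_n\log p/\eta^2=o(\sqrt p)$. Put $T=2\{(1+\eta^{-2})\log p/n\}^{1/2}$. Define $\tilde b$ by setting $\tilde b_j=b_{n,j}$ if $|\tilde\beta_j-b_{n,j}|\le T$, and $\tilde b_j=\tilde\beta_j$ otherwise.

Given $\tilde b$, the statistic $Y=n\|\check\beta-\tilde b\|^2/\lambda_0^2$ is noncentral $\chi^2_p$ with noncentrality $n\|\beta-\tilde b\|^2/\lambda_0^2$. Let $\hat r$ be the smallest $r\ge0$ for which the distribution function with noncentrality $nr^2/\lambda_0^2$, evaluated at $Y$, is at most $\alpha$. This family is stochastically increasing. Hence $\|\beta-\tilde b\|\le\hat r$ with probability at least $1-\alpha$ for every $\beta$, and
$$C_n=U(\tilde b,\{z:\|z\|\le\hat r\})$$
is valid.

Now let $\beta_n$ be as in the statement. With probability tending to one, every coordinate of $\tilde\beta-\beta_n$ is at most $T$ in absolute value. On this event,
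$$n\|\tilde b-\beta_n\|^2\le4nk_nT^2=o(\sqrt p).$$
Thus $(Y-p)/\sqrt{2p}\rightsquigarrow\zeta$. A noncentrality of $h\sqrt{2p}$ shifts this normal limit by $h$. Therefore $n\hat r^2/\sqrt{2p}\rightsquigarrow(\zeta+z_\alpha)_+$, which gives $\sqrt p\,\hat r\rightsquigarrow R$.

Both $\hat r$ and $\|\tilde b-\beta_n\|$ tend to zero in probability, so the cutoffs in the union tend to $t$ uniformly. The set $C_n$ thus lies between two sets of the form
$$\{x:x^\top\tilde b+\hat r\|x\|\ge t\pm o_{\mathrm P}(1)\}.$$
Since $\|X\|/\sqrt p\to1$ in probability, $\mu(C_n)=H(\sqrt p\,\hat r)+o_{\mathrm P}(1)\rightsquigarrow H(R)$. ∎
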